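# The Worst-Case Cost of Within-Round Learning Rate Scheduling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDecay modifies federated averaging by lowering the learning rate during each round of local training. Its existing convergence guarantee assumes bounded gradients and, for exponential decay, worsens exponentially with the number of local steps. We determine the actual worst-case cost of a within-round schedule on smooth, strongly convex problems. For every nonnegative schedule, monotone or not, we identify an explicit functional that governs client drift and prove last-iterate upper and lower bounds that match up to universal constants after a transient. The bounds allow partial participation and need no bound on gradients. For decaying schedules we also determine the transient, and hence the round complexity. Decay turns out to be, up to constants, the worst ordering of a given set of local learning rates. Reversing it can lower the error by a factor of the order of the condition number.

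## 1 Introduction

In federated learning (FL), users train copies of a shared model on private data, and a server averages the results. FedAvg (McMahan et al., 2017) takes $K$ equal local steps per round, whereas FedSGD takes one. Additional steps average out gradient noise, but they also let users drift toward their own optima.

The paper *Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling*, cited below as [FD], interpolates between these methods. Its algorithm, FedDecay, scales the $k$-th local step by a nonincreasing factor $\beta_k$, typically $\beta^k$. Its main theorem gives error $\mathcal O(1/N)$ after $N$ rounds. With strong convexity $\mu$, condition number $\kappa$ and gradient bound $G$, the hidden constant contains
$$\kappa G^2(K-1)^2\beta^{-4(K-1)}/\mu .$$
This diverges as $\beta\to0$, although the algorithm then approaches FedSGD. The theorem therefore cannot tell us which schedules are good.

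We replace it with a two-sided result for all within-round schedules. For exponential decay with $K\ge2$, the best achievable worst-case error after the transient has order
$$\frac{\delta\zeta^2+\sigma^2/(SK_\beta)}{\mu N}+\beta\min\{1,\kappa\beta\}\,\frac{\kappa(\zeta^2+\sigma^2/K_\beta)}{\mu N^2},\qquad K_\beta=\min\Big\{K,\frac1{1-\beta}\Big\}.$$
Here $S$ users participate in each round, $\delta\le1/S$ is the sampling factor, $\sigma^2$ is the gradient variance, and $\zeta^2$ is the heterogeneity at the optimum. The dependence on $\beta$ changes at $\beta=1/\kappa$. This reflects a general rule: displacements in the last $1/\kappa$ fraction of a round are charged through their mean, and earlier displacements through their mean square.

Section 2 reviews earlier analyses. Section 3 defines the drift functional and states the bounds, and Section 4 applies them to schedule design. Appendix A contains all proofs.

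## 2 Related Work

The analysis in [FD] adapts that of Li et al. (2020). For equal local steps, Khaled et al. (2020), Karimireddy et al. (2020) and Koloskova et al. (2020) removed the bounded gradient assumption. With all $M$ users participating, the last of these gives the rate $\sigma^2/(\mu MKN)+\kappa(\zeta^2+\sigma^2/K)/(\mu N^2)$ for an averaged iterate, up to logarithms and after roughly $\kappa$ rounds.

Lower bounds have also focused on equal local steps. Karimireddy et al. (2020) obtain $\zeta^2/(\mu N^2)$, without the factor $\kappa$. Woodworth et al. (2020) treat a fixed learning rate. In their strongly convex bound, the heterogeneity term is capped by an exponentially small quantity, and the noise drift scales as $K^{-2}$. Glasgow et al. (2022) and Patel et al. (2024) obtain sharp fixed-rate bounds for convex objectives, and Patel et al. (2026) refine them under Hessian similarity. Our lower bounds allow the learning rate to vary both within and across rounds.

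The closest work on unequal steps is Wang et al. (2020). They give nonconvex upper bounds for weighted sums of local gradients, including local decay, under a global dissimilarity condition. Our variance factor $q$ appears there, as does the fact that the last local step causes no drift. Charles & Konečný (2021) analyze weighted local gradients on quadratics. Fradin et al. (2025) decay the local steps but use a separate server step that weights all gradients equally. We know of no earlier matching bounds in terms of the within-round schedule.

Several tools are borrowed. We use the perturbed convexity inequality of Karimireddy et al. (2020) and a constant-then-harmonic schedule as in Stich (2019). The last-iterate argument combines the comparison with earlier iterates of Shamir & Zhang (2013) and linear decay (Zamani & Glineur, 2023; Defazio et al., 2023). Using one-sided curvature to turn noise into bias follows Glasgow et al. (2022), and using nearly parallel rank-one Hessians follows Patel et al. (2024). Our functional has the form of Holmstedt's (1970) interpolation formula between $L^1$ and $L^2$.

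## 3 Methodology

We minimize $F=\sum_{i=1}^Mp_iF_i$, where $p$ is a probability vector. The minimizer is $\theta^*$, the minimum is $F^*$, and the initial model satisfies $\|\theta_g^{(0)}-\theta^*\|\le R$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants, and $c>0$ denotes a universal constant.

### 3.1 Local Profiles and Global Aggregation

A **profile** is a probability vector $w=(w_0,\dots,w_{K-1})$. In round $n$, users start from $\theta_g^{(n)}$ and compute
$$\theta_i^{(n,k+1)}=\theta_i^{(n,k)}-\eta_{n,k}\big(\nabla F_i(\theta_i^{(n,k)})+\xi_i^{(n,k)}\big),\qquad \eta_{n,k}=\gamma_nw_k .$$
The total steps $\gamma_n\ge0$ are fixed in advance. FedDecay is the case $w_k\propto\beta_k$ with $w$ nonincreasing.

The server sets $\theta_g^{(n+1)}=\sum_i\pi_i\theta_i^{(n,K)}$. Here $\pi$ is a random probability vector, drawn afresh and independently of everything else. We require $\mathbb E\pi=p$ and, for some $\delta\in[0,1]$ and all vectors $a_i$,
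$$\mathbb E\Big\|\sum_i(\pi_i-p_i)a_i\Big\|^2\le\delta\sum_ip_i\|a_i\|^2. \tag{1}$$
Full participation has $\delta=0$. Averaging $S$ users sampled uniformly without replacement has $p_i=1/M$ and $\delta=\frac{M-S}{S(M-1)}$. These are the two cases treated in the proofs of [FD].

**Assumption 1** (Smoothness). *Each $F_i$ is $L$-smooth.*

**Assumption 2** (Strong Convexity). *Each $F_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 3** (Bounded Variance). *Given the past, $\xi_i^{(n,k)}$ has mean zero and second moment at most $\sigma_i^2$. Given the broadcast model, the users' local runs are independent.*

Put
$$\zeta^2=\sum_ip_i\|\nabla F_i(\theta^*)\|^2,\qquad \sigma^2=\sum_ip_i\sigma_i^2,\qquad \sigma_\pi^2=\sum_i\mathbb E[\pi_i^2]\sigma_i^2\le\sigma^2 .$$
Uniform sampling gives $\sigma_\pi^2=\sigma^2/S$. The parameter $\Gamma=F^*-\sum_ip_i\min F_i$ of [FD] satisfies $\zeta^2\le2L\Gamma$.

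### 3.2 Matching Bounds for Every Profile

**The Drift Functional.** For $0\le k\le K$, define
$$s_k=\sum_{j<k}w_j,\qquad v_k=\sum_{j<k}w_j^2,\qquad A_k=s_k^2\zeta^2+v_k\sigma^2,\qquad q=v_K .$$
Thus $\gamma_n^2A_k$ is the scale of a user's squared displacement before step $k$, and $A_K=\zeta^2+q\sigma^2$.

View step $k$ as the interval $[s_k,s_{k+1}]$. Let $w_k''$ be the length of its intersection with $[1-1/\kappa,1]$, and let $w_k'=w_k-w_k''$. Define
$$\boxed{\;\Psi(w)=\sum_{k<K}w_k'A_k+\kappa\Big(\sum_{k<K}w_k''\sqrt{A_k}\Big)^2\;}$$
and
$$\mathcal R_N(w)=\frac{V}{\mu N}+\frac{\kappa\Psi(w)}{\mu N^2},\qquad V=\delta\zeta^2+q\sigma_\pi^2 .$$
We also write $K_w=1/\max_kw_k$.

**Convergence Analysis.** Our first result replaces Theorem 1 of [FD].

**Theorem 1** (Upper Bound). *Let Assumptions 1 to 3 hold, let $w$ be any profile, and let $N\ge3$. Set $\bar K=\min\{K_w,\kappa\}$ if $w$ is nonincreasing and $\delta\le1/2$, and set $\bar K=1$ otherwise. There are explicit total steps, chosen without knowledge of $\zeta$, $\sigma$ or $R$, with $\gamma_n\le1/(2\mu)$ and $\eta_{n,k}\le1/(2L)$, such that*
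$$\mathbb EF(\theta_g^{(N)})-F^*\lesssim\mathcal R_N(w)+LR^2e^{-cN\bar K/\kappa}.$$

For lower bounds, fix $\kappa\ge2$, $M\ge2$ and uniform sampling of $S\in\{1,\dots,M\}$ users. Given the learning rates, let $\mathrm{Err}$ be the supremum of $\mathbb EF(\theta_g^{(N)})-F^*$ over problems satisfying Assumptions 1 to 3 with $\sigma_i=\sigma$, heterogeneity at most $\zeta$ and initial distance at most $R$.

**Theorem 2** (Lower Bound). *Let $w$ be any profile and let $\gamma_0,\dots,\gamma_{N-1}\in[0,1/(2\mu)]$ be arbitrary. Suppose that either*

*(a) $N\ge\kappa/4$, or*

*(b) $w$ is nonincreasing and every $\eta_{n,k}\le1/L$.*

*Then $\mathrm{Err}\gtrsim\min\{\mu R^2,\mathcal R_N(w)\}$. In case (b), also $\mathrm{Err}\ge\frac12\mu R^2\,16^{-N\min\{K_w,\kappa\}/\kappa}$. Dimension five suffices.*

Consequently, for every profile, the optimally tuned error has order $\mathcal R_N(w)$ whenever
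$$N\ge\max\{3,\kappa/4\},\qquad LR^2e^{-cN/\kappa}\le\mathcal R_N(w)\le\mu R^2. \tag{2}$$
Case (a) permits individual steps far larger than $2/L$. For the profiles of [FD], the transient is tight as well.

**Corollary 1** (Round Complexity of FedDecay). *Let $w$ be nonincreasing, $S\ge2$ and $0<\varepsilon\le c\mu R^2/\kappa$. The least $N$ for which some schedule with $\gamma_n\le1/(2\mu)$ and $\eta_{n,k}\le1/L$ achieves $\mathrm{Err}\le\varepsilon$ has order*
$$\frac{\kappa}{\min\{K_w,\kappa\}}\log\frac{\mu R^2}{\varepsilon}+\frac{V}{\mu\varepsilon}+\sqrt{\frac{\kappa\Psi(w)}{\mu\varepsilon}} .$$

## 4 Results for Schedule Design

### 4.1 Decay Versus Other Orderings

**Corollary 2** (Decay Is the Worst Ordering). *Let $\rho=1-\max_kw_k$. Every profile satisfies*
$$\Psi(w)\lesssim\rho\min\{1,\kappa\rho\}(\zeta^2+q\sigma^2),$$
*and every nonincreasing profile satisfies the reverse inequality. Hence, among all permutations of a profile, the nonincreasing one maximizes $\mathcal R_N$ up to a universal constant.*

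| Profile | Order of $q$ | Order of $\Psi$ |
|---|---|---|
| FedSGD | $1$ | $0$ |
| FedDecay, $w_k\propto\beta^k$ | $1/K_\beta$ | $\beta\min\{1,\kappa\beta\}(\zeta^2+\sigma^2/K_\beta)$ |
| Reversed, $w_k\propto\beta^{K-1-k}$, $\beta\le1/2$ | $1$ | $\beta^2(\zeta^2+\sigma^2)$ |
| FedAvg | $1/K$ | $\zeta^2+\sigma^2/K$ |

Table 1: Variance and drift factors for $K\ge2$.

For $0<\beta\le1/2$, reversal lowers the drift term by a factor of order $\min\{1/\beta,\kappa\}$. With exact gradients and full participation we have $V=0$, so in regime (2) this factor applies to the whole error.

Following Nichol et al. (2018), [FD] measures the emphasis on personalization by a ratio of Taylor coefficients. In our notation it equals $\sum_{j<k}\eta_{n,j}\eta_{n,k}/\gamma_n=\gamma_n(1-q)/2$, which does not depend on the order of the steps. Two schedules with the same personalization ratio can therefore differ in worst-case error by a factor of order $\kappa$.

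### 4.2 Profiles That Change Between Rounds

One might hope to gain by changing the profile as training proceeds. The next result shows that, after the transient, this improves on the better of FedSGD and FedAvg by at most a constant factor.

**Theorem 3** (Arbitrary Learning Rate Tables). *Let $N\ge\kappa/4$. For any fixed numbers $\eta_{n,k}\ge0$ with $\sum_k\eta_{n,k}\le1/(2\mu)$ in each round,*
$$\mathrm{Err}\gtrsim\min\{\mu R^2,\ \mathcal R_N(\mathrm{FedSGD}),\ \mathcal R_N(\mathrm{FedAvg})\}.$$

## 5 Concluding Remarks

**Limitations.** Our schedule uses the horizon $N$, unlike that of [FD], and we have not optimized constants. The lower bounds concern predetermined nonnegative rates, plain averaging, and a total step of at most $1/(2\mu)$ per round. They do not cover server learning rates or control variates. For profiles that are not nonincreasing, and for $S=1$, we claim matching bounds only in regime (2). All results concern the shared model's objective in the worst case. They do not contradict empirical gains after fine-tuning.

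**Conclusion.** After the transient, a within-round schedule affects worst-case convergence through two quantities, $q$ and $\Psi$. Decay carries no exponential penalty, and the leading $1/N$ term has no factor $\kappa$. Nevertheless, decay is the most costly way, up to constants, to order a given set of local steps.

# A Supplementary Proofs

## A.1 Properties of the Drift Functional

Define the seminorm
$$\|z\|_w=\Big(\sum_kw_k'z_k^2+\kappa\big(\sum_kw_k''|z_k|\big)^2\Big)^{1/2},$$
so that $\Psi=\|\sqrt A\|_w^2$. It is monotone on nonnegative sequences. Let $\tau(m)=m\min\{1,\kappa m\}$. Since $\sum_kw_k''=1/\kappa$, direct calculation and Cauchy–Schwarz give
$$\|\mathbf 1\|_w=1,\qquad \|\mathbf 1_{\{\cdot\,\ge k\}}\|_w^2=\tau(1-s_k),\qquad \sum_kw_k|z_k|\le\|z\|_w. \tag{3}$$

**Lemma 1.** *Let $\rho=1-\max_kw_k$.*

1. *For every $k<K$, we have $\tau(1-s_k)A_k\le\Psi\le A_{K-1}$.*
2. *If $\max_kw_k\le1/2$, some $k_*$ satisfies $1/4\le s_{k_*}<3/4$. For this index, $\Psi\ge A_{k_*}/16$ and $A_{k_*}\ge(\zeta^2+\sigma^2/K)/16$. If $w$ is also nonincreasing, then $A_{k_*}\ge A_K/16$.*
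3. *Always $\Psi\le9\tau(\rho)A_K$. If $w$ is nonincreasing, then $\Psi\ge\tau(\rho)A_K/256$.*

*Proof.* Part 1 follows from (3), because $A_k$ is nondecreasing.

For part 2, take the first index with $s_k\ge1/4$ and use part 1 and $v_k\ge s_k^2/K$. If $w$ is nonincreasing, then $v_k/s_k\ge q$. Indeed, the left side is the $w$-weighted mean of the largest $k$ entries of $w$, and the right side is the $w$-weighted mean of all entries.

For part 3, let $w_j$ be a largest entry. Then $\sqrt{A_k}\le\sqrt{A_j}+\sqrt{A_K}\mathbf 1_{\{k>j\}}$, so $\sqrt\Psi\le\sqrt{A_j}+\sqrt{\tau(\rho)A_K}$. Moreover, $A_j\le4\rho^2A_K$. This is clear if $\rho\ge1/2$, and otherwise follows from $q\ge1/4$ and $A_j\le\rho^2(\zeta^2+\sigma^2)$. Since $\rho^2\le\tau(\rho)$, the upper bound follows.

The lower bound is trivial for $K=1$ and follows from part 2 if $w_0\le1/2$. Otherwise, use part 1 with $k=1$ and $A_1\ge A_K/4$. □

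The next lemma lets a single hard instance realize both terms of $\Psi$. For $Y>0$ and $a\ge0$, put $\psi_Y(a)=a^2/(a+Y)$. This function is increasing and convex, with $\psi_Y(a)\le a$ and $\psi_Y'(a)\le\min\{1,2a/Y\}$.

**Lemma 2.** *If $z$ is nonnegative and nondecreasing and $0<Y\le\sqrt\kappa\|z\|_w$, then $\sum_kw_k\psi_Y(z_k)\ge Y/(2\kappa)$.*

*Proof.* Since $\psi_Y(a)/Y$ is nonincreasing in $Y$, we may assume $Y=\sqrt\kappa\|z\|_w$. Let $t=\kappa\sum_kw_k''z_k$, so that $Y^2=\kappa\sum_kw_k'z_k^2+t^2$. The number $t$ is an average of the last entries of $z$. Therefore $z_k\le t\le Y$ whenever $w_k'>0$. Jensen's inequality for the weights $\kappa w_k''$ gives
$$\kappa\sum_kw_k\psi_Y(z_k)\ge\frac{\kappa\sum_kw_k'z_k^2}{2Y}+\psi_Y(t)\ge\frac{\kappa\sum_kw_k'z_k^2+t^2}{2Y}=\frac Y2 .\qquad□$$

## A.2 Convergence for an Arbitrary Profile

Translate so that $\theta^*=0$. Write
$$f=F-F^*,\qquad g_i=\nabla F_i(0),\qquad h_i(x)=F_i(x)-F_i(0)-\langle g_i,x\rangle\ge0.$$
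Then $\sum_ip_ig_i=0$, $\sum_ip_ih_i=f$ and $\|\nabla h_i\|^2\le2Lh_i$. Hence
$$\Big(\sum_ip_i\|\nabla F_i(x)\|^2\Big)^{1/2}\le\zeta+\sqrt{2Lf(x)}. \tag{4}$$

Consider one round from $x$ to $x^+$, with steps $\eta_k=\gamma w_k\le1/(2L)$, and condition on its past. For the analysis, let every user run its local iterates $y_k^i$. Exact gradient steps of this size are nonexpansive. By induction, the noiseless iterates $\hat y_k^i$ started at $x$ therefore satisfy
$$\mathbb E\|y_k^i-\hat y_k^i\|^2\le\gamma^2v_k\sigma_i^2,\qquad \|\hat y_k^i-x\|\le\gamma s_k\|\nabla F_i(x)\|. \tag{5}$$

We also use the following fact. If $\Phi$ is $L$-smooth, $\alpha\le1/(2L)$ and $x'=x-\alpha G$, then for every $z$,
$$\|x'-z\|^2+2\alpha(\Phi(x')-\Phi(x))\le\|x-z\|^2-2\alpha\langle G,x-z\rangle+2\alpha^2\|G-\nabla\Phi(x)\|^2. \tag{6}$$
Indeed, with $e=G-\nabla\Phi(x)$ we have $\langle\nabla\Phi(x),G\rangle\ge\frac34\|G\|^2-\|e\|^2$. Smoothness gives $\Phi(x')-\Phi(x)\le-\frac\alpha2\|G\|^2+\alpha\|e\|^2$, and expanding $\|x'-z\|^2$ proves (6).

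**Small Total Steps.** Put $W(\gamma)=V+\gamma L\Psi$.

**Lemma 3.** *If $\gamma\le1/(32L)$, then for every $z$ determined by the past,*
$$\mathbb E\|x^+-z\|^2+2\gamma(\mathbb EF(x^+)-F(z))\le\|x-z\|^2+20\gamma^2W(\gamma)+26\gamma^2Lf(x), \tag{7}$$
$$\mathbb E\|x^+\|^2\le(1-\gamma\mu/4)\|x\|^2+20\gamma^2W(\gamma). \tag{8}$$

*Proof.* Let $U_k^2=\sum_ip_i\mathbb E\|y_k^i-x\|^2$ and $\Omega=\|U\|_w^2$. By (4) and (5), $U_k\le\gamma(\sqrt{2A_k}+\sqrt{2Lf(x)})$. Thus $\Omega\le4\gamma^2(\Psi+Lf(x))$.

Write $x^+=x-\gamma G$. The error $e=G-\nabla F(x)$ equals
$$\sum_i(\pi_i-p_i)\nabla F_i(x)+\sum_{i,k}\pi_iw_k\xi_k^i+\sum_{i,k}\pi_iw_k\big(\nabla F_i(y_k^i)-\nabla F_i(x)\big).$$
The first term has second moment at most $2\delta\zeta^2+4Lf(x)$, by (1) and (4). The second has second moment at most $q\sigma_\pi^2$. By Minkowski's inequality in $k$, Jensen's inequality in $i$, and (3), the third has second moment at most $L^2(\sum_kw_kU_k)^2\le L^2\Omega$. Therefore $\mathbb E\|e\|^2\le6V+12Lf(x)+3L^2\Omega$, and
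$$4\gamma L\Omega+2\gamma^2\mathbb E\|e\|^2\le12\gamma^2V+24\gamma^2Lf(x)+5\gamma L\Omega\le20\gamma^2W(\gamma)+26\gamma^2Lf(x). \tag{9}$$

For any $y$, both of the following bounds hold:
$$\langle\nabla F_i(y),x-z\rangle\ge F_i(x)-F_i(z)+\tfrac\mu4\|x-z\|^2-\begin{cases}L\|y-x\|^2,\\ L\|y-x\|\,\|x-z\|.\end{cases}$$
The first uses smoothness and strong convexity at $y$, with $\|y-z\|^2\ge\frac12\|x-z\|^2-\|y-x\|^2$. The second uses strong convexity at $x$ and the Lipschitz gradient.

At $y=y_k^i$, apply the first bound with weight $w_k'$ and the second with weight $w_k''$. For $Z=\sum_kw_k''U_k$, we have $LZ\|x-z\|\le\frac\mu8\|x-z\|^2+2L\kappa Z^2$. Hence
$$\mathbb E\langle G,x-z\rangle\ge F(x)-F(z)+\tfrac\mu8\|x-z\|^2-2L\Omega. \tag{10}$$
Now (6), (9) and (10) give (7).

For (8), expand $\|x-\gamma G\|^2$. Use (10) with $z=0$, the bound $\|G\|^2\le4Lf(x)+2\|e\|^2$, and (9). The resulting coefficient of $f(x)$ is $-2\gamma+30\gamma^2L\le0$. □

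**Lemma 4.** *Let $0<\gamma\le1/(32L)$. Start from a point with second moment $\Delta$, and run $T$ rounds with total steps $\gamma,\frac{T-1}T\gamma,\dots,\frac1T\gamma$. The expected final error is at most $11\Delta/(\gamma T)+110\gamma W(\gamma)$.*

*Proof.* Index backward, so that the round from $x_r$ to $x_{r-1}$ has total step $\alpha_r=r\gamma/T$. Put
$$f_r=\mathbb Ef(x_r),\qquad H_r=\sum_{l=1}^r\alpha_l,\qquad B_r=\frac1{H_r}\sum_{l=1}^r\alpha_lf_{l-1},\qquad W=W(\gamma).$$
For $r<T$, sum (7) over the last $r$ rounds with $z=x_r$. Since $\sum_{l=1}^r\alpha_l^2f_l\le\alpha_rH_{r+1}B_{r+1}$, we obtain
$$B_r-f_r\le10\alpha_rW+13L\alpha_r\frac{H_{r+1}}{H_r}B_{r+1}.$$
Also $B_r-B_{r+1}=\frac{\alpha_{r+1}}{H_{r+1}}(B_r-f_r)$ and $\alpha_r\alpha_{r+1}/H_r=2\gamma/T$. Thus
$$B_r\le(1+26L\gamma/T)B_{r+1}+20\gamma W/T.$$
As $26L\gamma\le1$, iteration gives $f_0=B_1\le\exp(1)(B_T+20\gamma W)$.

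Summing (7) over all $T$ rounds with $z=0$ gives
$$2H_TB_T\le\Delta+20\gamma H_TW+26L(\gamma^2f_T+\gamma H_TB_T).$$
Since $f_T\le L\Delta/2$ and $H_T\ge\gamma T/2$, it follows that $B_T\le4\Delta/(\gamma T)+20\gamma W$. □

**Large Total Steps.** The faster transient requires rounds with $\gamma\gg1/L$.

**Lemma 5.** *If every $\eta_k\le1/(2L)$ and $\delta\le1/2$, then $\mathbb E\|x^+\|^2\le e^{-\gamma\mu}\|x\|^2+6\gamma^2A_K$.*

*Proof.* Fix a user and drop its index from $y$, $g$ and $h$. Inequality (6) with $\Phi=F_i$ and $z=0$, together with strong convexity, gives
$$\mathbb E\|y_{k+1}\|^2+2\eta_k\mathbb E[h(y_{k+1})+\langle g,y_{k+1}\rangle]\le(1-\eta_k\mu)\mathbb E\|y_k\|^2+2\eta_k^2\sigma_i^2 .$$
Let $\lambda_k=\eta_k\prod_{l>k}(1-\eta_l\mu)$ and $\lambda=\sum_k\lambda_k\le\gamma$. Unrolling yields
$$\mathbb E\|y_K\|^2+2\sum_k\lambda_k\mathbb E[h(y_{k+1})+\langle g,y_{k+1}\rangle]\le e^{-\gamma\mu}\|x\|^2+2\gamma^2q\sigma_i^2. \tag{11}$$

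Condition on the run up to $y_{k+1}$ and consider the remaining steps. Exact gradient descent on $h$ satisfies $\sum_l\eta_l\|\nabla h\|^2\le2h(y_{k+1})$, so it moves at most $\sqrt{2\gamma h(y_{k+1})}$. By nonexpansiveness, adding $g$ to each gradient changes the endpoint by at most $\gamma\|g\|$. As in (5), adding noise changes it by at most $\gamma\sqrt q\,\sigma_i$ in root mean square. Young's inequality now gives
$$\mathbb E\langle g,y_K-y_{k+1}\rangle\le\mathbb Eh(y_{k+1})+2\gamma\|g\|^2+\tfrac12\gamma q\sigma_i^2 .$$
Substitute this into (11) and complete the square. With $u_i=y_K^i+\lambda g_i$,
$$\mathbb E\|u_i\|^2\le e^{-\gamma\mu}\|x\|^2+5\gamma^2(\|g_i\|^2+q\sigma_i^2).$$
The points $u_i$ and $y_K^i$ have the same $p$-weighted mean $\bar u$. By (1) and $\delta\le1/2$,
$$\mathbb E_\pi\|x^+\|^2\le\|\bar u\|^2+\tfrac12\sum_ip_i\|u_i-\bar u-\lambda g_i\|^2\le\sum_ip_i\|u_i\|^2+\gamma^2\zeta^2 .$$
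Taking expectations finishes the proof. □

**Proof of Theorem 1.** Call the setting *fast* if $w$ is nonincreasing, $w_0\le1/2$ and $\delta\le1/2$. In that case set $\bar\gamma=\bar K/(2L)$, and note that $V\le A_K\le256\Psi$ by Lemma 1. Otherwise set $\bar\gamma=1/(32L)$. In both cases $\bar\gamma\ge\bar K/(64L)$.

Let $T=\lfloor N/3\rfloor\ge N/5$ and $\gamma_c=\min\{1/(32L),1/(\mu T)\}$. The schedule has three phases:

1. Run $N-2T$ rounds with total step $\bar\gamma$.
2. Run $T$ rounds with total steps $(1/\bar\gamma+\mu t/16)^{-1}$, for $t=1,\dots,T$.
3. Run the $T$ rounds of Lemma 4 with $\gamma=\gamma_c$.

Put $Q(\gamma)=\gamma(V+\min\{1,\gamma L\}\Psi)$. For a universal $C$, every round in the first two phases satisfies
$$\mathbb E\|x^+\|^2\le(1-\gamma\mu/4)\|x\|^2+C\gamma Q(\gamma).$$
This is (8) if $\gamma\le1/(32L)$. Otherwise we are in the fast setting, and it follows from Lemma 5 and $\gamma\mu\le1/2$.

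Consecutive total steps in these phases obey $1-\mu\gamma/16\le\gamma'/\gamma\le1$. Since $Q(\gamma)/\gamma^2$ is nonincreasing, $Q(\gamma')\ge(1-\mu\gamma/8)Q(\gamma)$. Therefore
$$(1-\gamma\mu/4)\frac{8C}\mu Q(\gamma)+C\gamma Q(\gamma)=(1-\gamma\mu/8)\frac{8C}\mu Q(\gamma)\le\frac{8C}\mu Q(\gamma').$$
By induction, the second moment after phase 2 satisfies
$$\Delta\le R^2e^{-\mu\bar\gamma N/12}+8CQ(\gamma_e)/\mu,$$
where $\gamma_e\le\min\{\bar\gamma,16/(\mu T)\}$ is the last total step of that phase. Since $1/(\gamma_cT)\le32L$, Lemma 4 gives
$$\mathbb Ef(\theta_g^{(N)})\lesssim LR^2e^{-\mu\bar\gamma N/12}+\frac{Q(\gamma_e)}{\mu\gamma_cT}+\gamma_cW(\gamma_c).$$

The last term is $\lesssim\mathcal R_N(w)$. If $\gamma_e\le16\gamma_c$, the middle term is at most $256W(\gamma_c)/(\mu T)\lesssim\mathcal R_N(w)$. Otherwise the setting is fast and $\gamma_c=1/(32L)$. Then $Q(\gamma_e)\lesssim\Psi/(\mu T)$, and the middle term is $\lesssim\kappa\Psi/(\mu N^2)$. □

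## A.3 Lower Bounds

We work with an arbitrary table $\eta_{n,k}\ge0$ whose totals satisfy $\gamma_n\le1/(2\mu)$. Let $q_n$ and $\Psi_n$ be the quantities associated with the profile of round $n$.

Let $e_1,\dots,e_M$ be equally spaced unit vectors in $\mathbb R^2$. They sum to zero, and every closed half-plane through the origin contains at least $\lfloor M/2\rfloor\ge M/3$ of them. Each instance below has a block $u\in\mathbb R^2$, minimizer $0$ and minimum $0$. Both $\nabla F_i(0)=-\zeta e_i$ and the noise $-\sigma\xi e_i$ lie in this block, where the $\xi$ are independent standard Gaussians.

We use $1-x\ge4^{-x}$ on $[0,1/2]$. If $\sum_n\gamma_n\ge1/(2\mu)$, let $\mathcal W$ be the shortest final block of rounds whose total step is at least $1/(2\mu)$. Its total is at most $1/\mu$, so
$$\prod_{n\in\mathcal W}\prod_k(1-\mu\eta_{n,k})\ge1/4. \tag{12}$$

**Initialization and Variance.**

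**Lemma 6.** *Always $\mathrm{Err}\ge\frac12\mu R^2\,16^{-\mu\sum_n\gamma_n}$. If $\mathcal W$ exists, then also*
$$\mathrm{Err}\ge\frac\mu{32}\sum_{n\in\mathcal W}\gamma_n^2(\delta\zeta^2+q_n\sigma^2/S).$$

*Proof.* Take $F_i(u)=\frac\mu2\|u\|^2-\zeta\langle e_i,u\rangle$, and start at distance $R$. The final iterate is its mean, of norm $R\prod_{n,k}(1-\mu\eta_{n,k})$, plus independent centered contributions from the rounds. This gives the first claim.

Round $n$ contributes $S^{-1}\sum_{i\text{ sampled}}\sum_k\tilde\eta_{n,k}(\zeta+\sigma\xi_i^{(n,k)})e_i$, where $\tilde\eta_{n,k}$ is $\eta_{n,k}$ times all later contraction factors. Its second moment is $\delta\zeta^2(\sum_k\tilde\eta_{n,k})^2+\sigma^2\sum_k\tilde\eta_{n,k}^2/S$. On $\mathcal W$ we have $\tilde\eta_{n,k}\ge\eta_{n,k}/4$ by (12). □

**Drift for Every Profile.** The next two instances start at the minimizer. Within a round, we follow a uniformly random user $I$, independent of everything else. Its expected endpoint equals the expected next global model.

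Write $\tilde u_k=\langle e_I,u_k\rangle$ and $P_{l,k}=\prod_{l\le j<k}(1-\mu\eta_j)\in[1/2,1]$, and put
$$X_k=\sum_{l<k}\eta_lP_{l+1,k}(\zeta+\sigma\xi_l).$$
This Gaussian variable is independent of $I$ and of the broadcast model. Its mean is at least $\gamma s_k\zeta/2$, and its standard deviation is at least $\gamma\sqrt{v_k}\,\sigma/2$. Therefore
$$\Pr\big(X_k\ge\gamma\sqrt{A_k}/2\big)\ge0.15. \tag{13}$$

**Lemma 7.** *Let $N\ge\kappa/4$. Suppose a set $\mathcal G\subseteq\mathcal W$ has total step at least $1/(4\mu)$, and $\Psi_n\ge\Psi_*$ on $\mathcal G$. Then $\mathrm{Err}\gtrsim\kappa\Psi_*/(\mu N^2)$.*

*Proof.* Assume $\Psi_*>0$, and set
$$\Lambda=L/8,\qquad \gamma_*=\frac1{8\mu N},\qquad \lambda=\frac{\gamma_*}{400},\qquad Y=\lambda\sqrt{\kappa\Psi_*}.$$
The set $\mathcal C=\{(a,b):a\ge0,\ b\ge\psi_Y(a)\}$ is closed, convex and contains $0$. The function $H(z)=\max_{v\in\mathcal C}\{\langle v,z\rangle-\|v\|^2/2\}$ is convex, nonnegative and zero at $0$. Its gradient is the projection onto $\mathcal C$, which is $1$-Lipschitz. For $y\in\mathbb R$, define
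$$F_i(u,y)=\tfrac\mu2(\|u\|^2+y^2)-\zeta\langle e_i,u\rangle+\Lambda H(\langle e_i,u\rangle,-y).$$
These functions satisfy the assumptions, and $F\ge\mu y^2/2$.

Let $(a_k,b_k)$ be the projection of $(\tilde u_k,-y_k)$ onto $\mathcal C$. The local dynamics are
$$\tilde u_{k+1}=(1-\mu\eta_k)\tilde u_k+\eta_k(\zeta+\sigma\xi_k-\Lambda a_k),\qquad y_{k+1}=(1-\mu\eta_k)y_k+\Lambda\eta_kb_k .$$
All local and global values of $y$ are nonnegative, so $b_k=\psi_Y(a_k)$. Optimality of the projection gives $a_k-\tilde u_k+(\psi_Y(a_k)+y_k)\psi_Y'(a_k)\ge0$. The bounds on $\psi_Y$ and $\psi_Y'$ then imply
$$\tilde u_k\le2a_k(1+y_k/Y). \tag{14}$$

We claim that $\mathbb Ey^{(N)}\ge Y/512$. Suppose otherwise. By (12), every local iterate in $\mathcal W$ has $\mathbb Ey_k\le4\,\mathbb Ey^{(N)}<Y/40$. Hence $\Pr(y_k>Y)\le1/40$.

By (13), the half-plane property and independence, the event
$$\{\tilde u_0\ge0,\quad X_k\ge\gamma\sqrt{A_k}/2,\quad y_k\le Y\}$$
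has probability at least $1/20-1/40=1/40$. On this event, the dynamics and (14) give $\gamma\sqrt{A_k}/2\le4a_k+\Lambda\sum_l\eta_la_l$. The right side is always nonnegative, so with $\bar a_k=\mathbb Ea_k$,
$$\gamma\sqrt{A_k}/80\le4\bar a_k+\Lambda\gamma\sum_lw_l\bar a_l .$$

Consider a round of $\mathcal G$ with $\gamma\ge\gamma_*$. Since $\Lambda\gamma_*\le1$, we have $\gamma/(4+\Lambda\gamma)\ge\gamma_*/5$. Thus
$$\lambda\sqrt{A_k}\le\frac{4\bar a_k+\Lambda\gamma\sum_lw_l\bar a_l}{4+\Lambda\gamma}.$$
Apply the increasing convex function $\psi_Y$ and average over $k$ with weights $w_k$. Lemma 2 and Jensen's inequality yield
$$\frac Y{2\kappa}\le\sum_kw_k\psi_Y(\lambda\sqrt{A_k})\le\sum_kw_k\psi_Y(\bar a_k)\le\sum_kw_k\mathbb Eb_k .$$

Rounds with $\gamma_n<\gamma_*$ have total step at most $1/(8\mu)$. The remaining rounds of $\mathcal G$ therefore have total step at least $1/(8\mu)$. By (12),
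$$\mathbb Ey^{(N)}\ge\frac14\cdot\Lambda\cdot\frac1{8\mu}\cdot\frac Y{2\kappa}=\frac Y{512},$$
a contradiction. The claim gives $\mathrm{Err}\ge\frac\mu2(Y/512)^2\gtrsim\kappa\Psi_*/(\mu N^2)$. □

**Drift for Short Horizons.**

**Lemma 8.** *Suppose $\mathcal W$ exists, the profile is fixed and nonincreasing with $w_0\le1/2$, and every $\eta_{n,k}\le1/L$. Then $\mathrm{Err}\gtrsim\kappa A_K/(\mu N^2)$.*

*Proof.* Let $\Lambda=L/8$ and $\vartheta(\gamma)=\Lambda\gamma/(4+2\Lambda\gamma)$. This function is increasing and subadditive, and $\min\{1,4\Lambda\gamma\}\le18\vartheta(\gamma)$. Put
$$\Theta=\sum_{n\in\mathcal W}\vartheta(\gamma_n)\ge\vartheta\big(1/(2\mu)\big)\ge1/34,\qquad \phi=(38\Theta)^{-1/2}\le1.$$
For $u,t\in\mathbb R^2$ and $y\in\mathbb R$, define
$$F_i=\tfrac\mu2(\|u\|^2+\|t\|^2+y^2)-\zeta\langle e_i,u\rangle+\tfrac\Lambda2(\langle e_i,u\rangle-\phi y)_+^2+\tfrac\Lambda2(\langle e_i,t\rangle-\phi y)^2 .$$
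The smoothness constant is at most $\mu+4\Lambda\le L$. Averaging the last term over users shows that $F\ge\Lambda\phi^2y^2/2$.

Fix a round. Let $r_k=\Lambda(\tilde u_k-\phi y_k)_+$, $J=\sum_k\eta_k\mathbb Er_k$, $\tilde t_k=\langle e_I,t_k\rangle$ and $P=P_{0,K}$. Apart from the input $\eta_k\phi r_k$ to $y$, the pair $(\tilde t,y)$ follows gradient descent with Hessian $\mu\,\mathrm{Id}+\Lambda(1,-\phi)(1,-\phi)^\top$. The $yy$ entry of its transition matrix from step $l$ to step $k$ is
$$\omega_{l,k}=\frac{P_{l,k}+\phi^2\prod_{l\le j<k}\big(1-\eta_j\mu-\eta_j\Lambda(1+\phi^2)\big)}{1+\phi^2}\in[P/2,1].$$
Each factor in this product is nonnegative and at least $(1-\eta_j\mu)(1-4\Lambda\eta_j)$. Hence
$$\omega_{0,K}\ge P(1-\phi^2\min\{1,4\Lambda\gamma\})\ge P(1-18\phi^2\vartheta(\gamma)).$$
For deterministic coefficients $\omega_k'$,
$$\tilde u_k=P_{0,k}\tilde u_0+X_k-\sum_{l<k}\eta_lP_{l+1,k}r_l,\qquad y_k=\omega_{0,k}y_0+\omega_k'\tilde t_0+\phi\sum_{l<k}\eta_l\omega_{l+1,k}r_l .$$

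Let $\bar y$ and $\bar y^+$ be the mean of the global $y$ before and after the round. Since $\mathbb E\tilde t_0=0$, we have $\bar y^+\ge\omega_{0,K}\bar y+P\phi J/2$. In particular, $\bar y\ge0$ in every round.

Take $k_*$ from Lemma 1 and let $D=\sqrt{A_K}/56$. For $k\ge k_*$, (13) gives $\mathbb E(X_k)_+\ge\gamma D$. The event $\{X_k>0\}$ is independent of $(\tilde u_0,\tilde t_0,y_0)$, and $\mathbb E\tilde u_0=0$. Therefore
$$\mathbb Er_k\ge\Lambda\,\mathbb E\big[\mathbf 1_{\{X_k>0\}}(\tilde u_k-\phi y_k)\big]\ge\Lambda(\gamma D-\phi\bar y-2J).$$
The steps $k\ge k_*$ sum to at least $\gamma/4$, and all $r_k\ge0$. So $J\ge\frac{\Lambda\gamma}4(\gamma D-\phi\bar y-2J)$, that is, $J\ge\vartheta(\gamma)(\gamma D-\phi\bar y)$. Consequently,
$$\bar y^+\ge P\big[(1-19\phi^2\vartheta(\gamma))\bar y+\phi D\gamma\vartheta(\gamma)/2\big].$$

Unroll this over $\mathcal W$, using (12) and $19\phi^2\Theta=1/2$. Chebyshev's sum inequality gives $\sum_{\mathcal W}\gamma_n\vartheta(\gamma_n)\ge\Theta/(2\mu N)$. Thus
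$$\phi\,\mathbb Ey^{(N)}\ge\frac{\phi^2D}{16}\cdot\frac\Theta{2\mu N}=\frac D{1216\,\mu N}.$$
The result follows from $F\ge\Lambda\phi^2y^2/2$. □

**Proof of Theorem 2.** In case (b), $\mu\gamma_n\le\min\{K_w,\kappa\}/\kappa$, so Lemma 6 gives the exponential bound.

If $\mathcal W$ does not exist, Lemma 6 gives $\mathrm{Err}\ge\mu R^2/8$. Otherwise $\sum_{\mathcal W}\gamma_n^2\ge1/(4\mu^2N)$, so Lemma 6 gives $\mathrm{Err}\gtrsim V/(\mu N)$.

If $N\ge\kappa/4$, Lemma 7 with $\mathcal G=\mathcal W$ gives $\mathrm{Err}\gtrsim\kappa\Psi/(\mu N^2)$. If $N<\kappa/4$, we are in case (b). Then $1/(2\mu)\le\sum_n\gamma_n\le N/(Lw_0)$ forces $w_0<1/2$, and Lemma 8 gives the same bound because $\Psi\le A_K$. The larger of the two terms of $\mathcal R_N(w)$ is at least half their sum. □

## A.4 Consequences for Schedule Design

**Proof of Corollary 1.** Since $S\ge2$, we have $\delta\le1/2$. Solve the bound in Theorem 1 for $N$, noting that $\log(LR^2/\varepsilon)\le2\log(\mu R^2/\varepsilon)$ in the stated range. Conversely, for small enough $c$, Theorem 2 forces both $\mathcal R_N(w)\lesssim\varepsilon$ and the logarithmic lower bound on $N$. □

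**Proof of Corollary 2 and Table 1.** The corollary is Lemma 1(3), since $\rho$ and $q$ are invariant under permutations.

For exponential decay with $0<\beta<1$,
$$K_w=\frac{1-\beta^K}{1-\beta}\asymp K_\beta,\qquad qK_w=\frac{1+\beta^K}{1+\beta}\in[1/2,1].$$
Also $1+\beta\le K_w\le1/(1-\beta)$, so $\beta/2\le\rho\le\beta$. This gives the FedDecay row. FedSGD has $\rho=0$, and FedAvg has $\rho\ge1/2$ and $q=1/K$.

For the reversed profile with $\beta\le1/2$, the last weight is at least $1/2$. Lemma 1(1) then gives $\Psi\asymp A_{K-1}$. Both $s_{K-1}$ and $\sqrt{v_{K-1}}$ lie in $[\beta/2,\beta]$, which gives the remaining row. □

**Proof of Theorem 3.** As before, we may assume that $\mathcal W$ exists. Since $q_n\ge1/K$, Lemma 6 gives
$$\mathrm{Err}\gtrsim\frac{\delta\zeta^2+\sigma^2/(SK)}{\mu N}.$$
Split $\mathcal W$ according to whether a round's largest step exceeds $\gamma_n/2$. One of the two parts has total step at least $1/(4\mu)$.

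If it is the part with a dominant step, then $q_n\ge1/4$ there. Lemma 6 and Cauchy–Schwarz give $\mathrm{Err}\gtrsim\sigma^2/(S\mu N)$, and hence $\mathrm{Err}\gtrsim\mathcal R_N(\mathrm{FedSGD})$.

If it is the other part, then $\Psi_n\ge(\zeta^2+\sigma^2/K)/256$ there by Lemma 1(2). Lemma 7 gives $\mathrm{Err}\gtrsim\kappa(\zeta^2+\sigma^2/K)/(\mu N^2)$, and hence $\mathrm{Err}\gtrsim\mathcal R_N(\mathrm{FedAvg})$. □
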